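# CONVERGENCE PROPERTIES OF MULTI-DIRECTIONAL QUASI-NEWTON ALGORITHMS THAT KEEP THE WINNING UPDATE

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multi-directional parallel quasi-Newton algorithm tries several members of the Broyden family at each iteration and moves to the best trial point. The existing convergence theory stores the BFGS or modified BFGS matrix, whichever member wins. This paper asks whether the winning matrix can be stored instead. On a strictly convex quadratic, the member with the lowest unit-step point is shown to be exactly the member nearest to the Hessian in a log-determinant measure. We then study an algorithm that admits any positive definite member with parameter at most a fixed $\bar\phi<1$, provided that its unit-step value is no higher than that of BFGS. Negative parameters may come arbitrarily close to the value at which the update is singular. With Wolfe line searches that try the unit step first, the algorithm converges R-superlinearly from any start on $C^2$ functions with bounded, uniformly positive definite Hessians. The convergence is Q-superlinear if the Hessian is Lipschitz continuous at the minimizer and the winner must beat BFGS by a third-order margin. Examples show that the rate can be only linear without the comparison, and that Q-superlinear convergence can fail without the margin.

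*Mathematics subject classification:* 65K05, 90C53.

*Key words:* Unconstrained minimization, Multi-directional parallel quasi-Newton method, Preconvex Broyden family, Global convergence, Superlinear convergence.

## 1. Introduction

Consider the problem

$$\min f(x),\qquad x\in R^n, \tag{1.1}$$

where $f$ is twice continuously differentiable, with gradient $g(x)$ and Hessian $G(x)$. Write $f_k=f(x_k)$ and $g_k=g(x_k)$. A quasi-Newton iteration has the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad B_kd_k=-g_k, \tag{1.2}$$

with $B_k$ symmetric positive definite. With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, the Broyden family of updates [1] is

$$B_{k+1}(\phi)=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}+\phi\,(s_k^TB_ks_k)u_ku_k^T,\qquad u_k=\frac{y_k}{s_k^Ty_k}-\frac{B_ks_k}{s_k^TB_ks_k}. \tag{1.3}$$

The values $\phi=0$ and $\phi=1$ give the BFGS and DFP updates. If $s_k^Ty_k>0$ and $u_k\ne0$, then $B_{k+1}(\phi)$ is positive definite exactly when $\phi$ exceeds a negative number $\phi_{k0}$, at which it is singular.

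Powell [13] established global convergence of the BFGS method on convex functions under the Wolfe conditions. Byrd, Nocedal and Yuan [4] obtained global convergence for $0\le\phi\le\bar\phi<1$, and superlinear convergence in the uniformly convex case. Liu, Wang, Wen, Yuan and Zhang [10] recently showed that the DFP method can fail on a uniformly convex function.

Negative parameters are less well understood. Zhang and Tewarson [16] proved global convergence when $(1-\nu)\phi_{k0}\le\phi\le0$ for a fixed $\nu\in(0,1)$. Byrd, Liu and Nocedal [2] argued that negative values are desirable, but showed that they must be restricted much further to guarantee Q-superlinear convergence. They also observed that practical rules which retain the properties of BFGS are hard to design.

Phua [11] and Phua, Fan and Zeng [12] avoid choosing $\phi$ in advance: they search along several quasi-Newton directions in parallel and take the lowest point. Xu and Yang [15] proved global and superlinear convergence for algorithms of this type with an angle test on the directions. For the superlinear result they also bound the parameters and keep them away from $\phi_{k0}$. In their analysis the stored matrix is always the BFGS or modified BFGS matrix, so the winner supplies one step and is then discarded. They mention the option, from [11], of storing the winner's matrix, but do not analyse it.

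This suggests a question. Does a lower trial point indicate a better Hessian approximation, so that the comparison itself can take the place of restrictions on $\phi$? We show that it does for negative parameters. The results are as follows.

1. On a strictly convex quadratic, the same parameter minimizes the unit-step function value and a log-determinant distance to the Hessian (Theorem 3.1).
2. Powell's global convergence theorem holds on the whole range $\phi_{k0}<\phi\le\bar\phi<1$ for convex functions that are bounded below and have bounded Hessians. The constant $\nu$ of [16] and [2] is not needed (Theorem 4.1).
3. Suppose also that $f$ is uniformly convex, that unit steps are tried first, and that a member may win only if its unit-step value is no higher than that of BFGS. Then storing the winner gives R-superlinear convergence on that whole range. A small winning margin and a Hessian that is Lipschitz continuous at the minimizer give Q-superlinear convergence (Theorem 5.5). An explicit rate holds near the minimizer under a Lipschitz condition (Theorem 5.6).
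4. The comparison cannot be omitted (Example 3.2), and neither can the margin if Q-superlinear convergence is wanted (Proposition 5.7).

Our main tool is a modification of the function

$$\psi(B)=\mathrm{tr}(B)-\ln\det(B)$$

of Byrd and Nocedal [3]. Fletcher [6] used $\psi$ to characterize the BFGS and DFP updates. It also underlies the explicit rates of Rodomanov and Nesterov [14] for $0\le\phi\le1$ and of Jin, Jiang and Mokhtari [8] for BFGS. Updates have been optimized against the exact Hessian before, over the parameter in [2] and over the pair $(s,y)$ by Kumada, Marumo and Takeda [9]. The selection studied here uses function values only.

Section 2 states the algorithm, and section 3 treats one update on a quadratic. Sections 4 and 5 contain the global and superlinear results, and section 6 concludes. We write $\|\cdot\|$ for the Euclidean and spectral norms, $A\preceq B$ when $B-A$ is positive semidefinite, and $a^+=\max\{a,0\}$.

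## 2. The Algorithm

Fix $\rho\in(0,1/2)$, $\sigma\in(\rho,1)$, $\bar\phi\in[0,1)$, $\beta\ge0$ and the number $p$ of processors. The following is the scheme of [15] with the winner's matrix stored and a different set $I_k$.

**Algorithm 2.1.**

*Step 1 Initialization:* Choose $x_1$ and a symmetric positive definite $B_1$. Put $B_{1i}=B_1$ for $i=1,\dots,p$, and $k=1$.

*Step 2 Termination:* Stop if $g_k=0$.

*Step 3 Directions:* If $k\ge2$, put $B_{ki}=B_k(\phi_{k-1,i})$, where $\phi_{k-1,1}=0$ and the other parameters are arbitrary numbers in $(\phi_{k-1,0},\bar\phi]$. Compute $d_{ki}=-B_{ki}^{-1}g_k$.

*Step 4 Line searches:* Find $\alpha_{ki}>0$ with

$$f(x_k+\alpha_{ki}d_{ki})\le f_k+\rho\alpha_{ki}g_k^Td_{ki},\qquad g(x_k+\alpha_{ki}d_{ki})^Td_{ki}\ge\sigma g_k^Td_{ki}, \tag{2.1}$$

taking $\alpha_{ki}=1$ whenever this value satisfies (2.1).

*Step 5 Selection:* Put $I_1=\{1\}$ and, for $k\ge2$,

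$$I_k=\{1\}\cup\{\,i\mid f(x_k+d_{ki})\le f(x_k+d_{k1})-\beta\|g_{k-1}\|\,\|g_k\|^2\,\}. \tag{2.2}$$

Choose $l\in I_k$ that minimizes $f(x_k+\alpha_{kl}d_{kl})$.

*Step 6 Keep the winner:* Put $B_k=B_{kl}$, $d_k=d_{kl}$, $\alpha_k=\alpha_{kl}$ and, if $k\ge2$, $\phi_{k-1}=\phi_{k-1,l}$. Compute $x_{k+1}$ from (1.2), increase $k$ by one and return to step 2.

The values in (2.2) are the first trial values of the line searches, so the test costs nothing. If $\beta=0$ and all unit steps are accepted, the winner is simply the lowest of the $p$ points. Our convergence proofs use only that $l\in I_k$. They therefore also cover a serial method that makes $p-1$ extra function evaluations and one line search per iteration. Throughout, we consider runs that do not terminate.

Define

$$\gamma_k=g_k^TB_k^{-1}g_k,\qquad \mu_k=\frac{\|g_k\|^2}{\gamma_k},\qquad \tau_k=\frac{-g_k^Ts_k}{s_k^Ty_k},$$

$$\hat x_k=x_k+\tau_ks_k,\qquad \hat g_k=g_k+\tau_ky_k,\qquad \hat\gamma_k=\hat g_k^TB_k^{-1}\hat g_k,\qquad z_k=-B_{k+1}(0)^{-1}\hat g_k .$$

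Then $s_k^T\hat g_k=0$, and (2.1) gives $0<\tau_k\le1/(1-\sigma)$. For a quadratic, $\hat x_k$ is the exact minimizer along $s_k$ and $\hat g_k$ is the gradient there.

The next lemma collects standard identities, related to Dixon's theorem [5], in the form that we need.

**Lemma 2.1.** *Let $\hat g_k\ne0$. Then $\phi_{k0}=-\gamma_k/\hat\gamma_k$ and $\hat g_k^Tz_k=-\hat\gamma_k$. For $\phi>\phi_{k0}$ and $t=\gamma_k/(\gamma_k+\phi\hat\gamma_k)$,*

$$B_{k+1}(\phi)=B_k-\frac{g_kg_k^T}{\gamma_k}+\frac{y_ky_k^T}{s_k^Ty_k}+\phi\frac{\hat g_k\hat g_k^T}{\gamma_k}=B_{k+1}(0)-\Big(1-\frac1t\Big)\frac{\hat g_k\hat g_k^T}{\hat\gamma_k}, \tag{2.3}$$

$$B_{k+1}(\phi)^{-1}=B_{k+1}(0)^{-1}+(t-1)\frac{z_kz_k^T}{\hat\gamma_k},\qquad \det B_{k+1}(\phi)=\frac{\det B_{k+1}(0)}{t}, \tag{2.4}$$

$$x_{k+1}-B_{k+1}(\phi)^{-1}g_{k+1}=\hat x_k+tz_k,\qquad g_{k+1}^TB_{k+1}(\phi)^{-1}g_{k+1}\ge t\hat\gamma_k. \tag{2.5}$$

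*Proof.* From $B_ks_k=-\alpha_kg_k$ we get $s_k^TB_ks_k=\alpha_k^2\gamma_k$ and $u_k=\hat g_k/(\alpha_k\gamma_k)$, which gives (2.3). The inverse BFGS formula is

$$B_{k+1}(0)^{-1}=V^TB_k^{-1}V+\frac{s_ks_k^T}{s_k^Ty_k},\qquad V=I-\frac{y_ks_k^T}{s_k^Ty_k}.$$

Since $s_k^T\hat g_k=0$, it yields $\hat g_k^TB_{k+1}(0)^{-1}\hat g_k=\hat\gamma_k$. The formulas for a rank one change of a matrix now give (2.4) and the value of $\phi_{k0}$.

Finally, $g_{k+1}=\hat g_k+(1-\tau_k)y_k$, and $B_{k+1}(\phi)^{-1}$ maps $y_k$ to $s_k$ and $\hat g_k$ to $-tz_k$. This proves (2.5), where the quadratic form equals $t\hat\gamma_k+(1-\tau_k)^2s_k^Ty_k$. □

Thus the unit-step points of all members lie on one line. The BFGS point has $t=1$, and the negative parameters correspond to all $t\in(1,\infty)$. We write $t_k$ for the value belonging to $\phi_k$, and put $a_k=\|\hat g_k\|^2/\hat\gamma_k$. If $\hat g_k=0$, all members coincide, and we take $\phi_k=0$ and $t_k=1$.

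## 3. The Lowest Point and the Nearest Matrix

For positive definite $B$ and $G$, the number $\psi(G^{1/2}B^{-1}G^{1/2})-n$ is nonnegative and vanishes only when $B=G$. It cannot be computed without $G$. Nevertheless, its minimizer over the Broyden family can be located from function values.

**Theorem 3.1.** *Let $f$ be quadratic with positive definite Hessian $G$, and let $\hat g_k\ne0$. Then the two functions*

$$F(\phi)=f\big(x_{k+1}-B_{k+1}(\phi)^{-1}g_{k+1}\big),\qquad P(\phi)=\psi\big(G^{1/2}B_{k+1}(\phi)^{-1}G^{1/2}\big)$$

*have the same unique minimizer on $(\phi_{k0},\infty)$. Moreover, if $\phi_{k0}<\phi<0$ and $F(\phi)\le F(0)$, then $P(\phi)<P(0)$.*

*Proof.* Let $t^*=\hat\gamma_k/z_k^TGz_k$. Since $g(\hat x_k)=\hat g_k$, Lemma 2.1 gives

$$F(\phi)=f(\hat x_k)-\hat\gamma_k\Big(t-\frac{t^2}{2t^*}\Big),\qquad P(\phi)=P(0)+\frac{t-1}{t^*}-\ln t .$$

Both expressions are minimized exactly at $t=t^*$. If $t>1$ and $F(\phi)\le F(0)$, then $t+1\le2t^*$. Hence $(t-1)/t^*\le2(t-1)/(t+1)<\ln t$. □

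The second assertion has no counterpart for positive parameters. If $t^*\le1/2$, every $t\in(0,1)$ gives a lower point than BFGS, although $P\to\infty$ as $t\to0$.

Without the comparison, even a small fixed fraction of $\phi_{k0}$ can destroy superlinear convergence. This phenomenon is known from [2], and the following instance can be checked directly.

**Example 3.2.** Let $f(x)=\frac12\|x\|^2$ on $R^2$, $0<\varepsilon<1-2\rho$ and $\vartheta=1+\varepsilon$. Use $\phi_k=\frac{\varepsilon}{2+\varepsilon}\phi_{k0}$ at every iteration, so that $t_k=(1+\vartheta)/2$. Start from $B_1^{-1}=\mathrm{diag}(1,\vartheta)$ and $x_1=(\sqrt\vartheta,1)^T$.

The unit step satisfies (2.1) and gives $x_2=(0,-\varepsilon)^T$. Take the orthonormal basis obtained by normalizing $(1,\sqrt\vartheta)^T$ and $(-\sqrt\vartheta,1)^T$. In this basis,

$$B_2^{-1}=\mathrm{diag}\Big(1,\ t_1\frac{2\vartheta}{1+\vartheta}\Big)=\mathrm{diag}(1,\vartheta),\qquad x_2=-\frac{\varepsilon}{\sqrt{2+\varepsilon}}(\sqrt\vartheta,1)^T .$$

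The configuration repeats, so $\|x_{k+1}\|/\|x_k\|=\varepsilon/\sqrt{2+\varepsilon}$ for all $k$.

## 4. Global Convergence

The result of this section does not use the comparison (2.2). We follow the trace and determinant method of [13] and [4]. The additional observation is that the loss of determinant caused by a large $t_k$ is offset at the next iteration, because of the inequality in (2.5).

**Theorem 4.1.** *Let $f$ be convex and bounded below, with $G(x)\preceq MI$ on $R^n$. Let $\{x_k\}$ be generated by (1.2) with Wolfe step lengths and $B_{k+1}=B_{k+1}(\phi_k)$, where $\phi_{k0}<\phi_k\le\bar\phi<1$. Then $\liminf\|g_k\|=0$. If $f$ is also uniformly convex, $\{x_k\}$ converges to its minimizer.*

*Proof.* Suppose that $\|g_k\|$ is bounded away from zero. By (2.1), $g_k^Ts_k\to0$. Convexity and the bound on $G$ give

$$\|y_k\|^2\le Ms_k^Ty_k,\qquad \|y_k\|^2\le2M(f_{k+1}-f_k-g_k^Ts_k)\le-2Mg_k^Ts_k .$$

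Hence $y_k\to0$ and $\hat g_k-g_k\to0$. For all $k$ from some index $K$ on, we therefore have

$$\bar\phi\|\hat g_k\|^2\le\tfrac12(1+\bar\phi)\|g_k\|^2,\qquad \|g_{k+1}\|^2\le2\|\hat g_k\|^2 .$$

Put $b_k=(1-1/t_k)^+a_k$. Taking traces in (2.3) gives

$$0<\mathrm{tr}(B_{k+1})\le\mathrm{tr}(B_k)+M-\tfrac12(1-\bar\phi)\mu_k-b_k,\qquad k\ge K .$$

Thus $\mathrm{tr}(B_k)=O(k)$ and $\sum_{j=K}^k(\mu_j+b_j)=O(k)$.

If $t_j>2$, then (2.5) gives $t_j\mu_{j+1}\le\|g_{j+1}\|^2/\hat\gamma_j\le2a_j\le4b_j$. So in every case $t_j\mu_{j+1}\le2\mu_{j+1}+4b_j$. The arithmetic means of the numbers $t_j\mu_{j+1}$ are therefore bounded, and so are their geometric means.

Next,

$$\frac{s_j^TB_js_j}{s_j^Ty_j}=\mu_j\omega_j,\qquad\text{where}\quad \omega_j=\frac{-\tau_jg_j^Ts_j}{\|g_j\|^2}\to0 .$$

The BFGS determinant formula and (2.4) give

$$\det B_{j+2}(0)=\frac{\det B_{j+1}}{\mu_{j+1}\omega_{j+1}}=\frac{\det B_{j+1}(0)}{t_j\mu_{j+1}\omega_{j+1}} .$$

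Consequently $(\det B_k(0))^{1/k}\to\infty$. This contradicts

$$\det B_{k+1}(0)\le\big((\mathrm{tr}(B_k)+M)/n\big)^n=O(k^n).$$

The last assertion follows from uniform convexity, since $\{f_k\}$ decreases. □

The counterexample in [10] shows that $\bar\phi=1$ cannot be allowed in Theorem 4.1.

## 5. The Super-linear Convergence Property

**Assumption 5.1.** *There are constants $M\ge m>0$ with $mI\preceq G(x)\preceq MI$ for all $x\in R^n$.*

**Assumption 5.2.** *$\|G(x)-G(x^*)\|=O(\|x-x^*\|)$ as $x$ tends to the minimizer $x^*$.*

Assumption 5.1 holds throughout this section, so $x_k\to x^*$ by Theorem 4.1. An affine change of variables leaves Algorithm 2.1 unchanged, except that the norms in (2.2) are replaced by equivalent ones. We may therefore normalize the problem so that

$$x^*=0,\qquad f(x^*)=0,\qquad G(x^*)=I. \tag{5.1}$$

Put

$$r_k=f_{k+1}/f_k,\qquad \eta_k=\max\{\|G(x)-I\| : \|x\|\le8\sqrt{f_k}\}.$$

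Then $r_k\le1$, and $\eta_k$ is nonincreasing and tends to zero.

The letters $c$ and $C$ denote positive constants that depend only on $\rho$, $\sigma$ and $\bar\phi$, and may change from line to line. We call $k$ *local* if $\eta_k\le\eta_0$. Here $\eta_0\le1/10$ is a sufficiently small constant of the same kind. Within proofs we often omit the index $k$.

**Lemma 5.1.** *Let $k$ be local.*

*(a) The set $\{x: f(x)\le28f_k\}$ lies in the ball $\|x\|\le8\sqrt{f_k}$. On this ball,*

$$\|g(x)-x\|\le\eta_k\|x\|,\qquad \big|f(x)-\tfrac12\|x\|^2\big|\le\tfrac12\eta_k\|x\|^2 .$$

*In particular, $f_k$, $\|x_k\|^2$ and $\|g_k\|^2$ are comparable, and $\|y_k-s_k\|\le\eta_k\|s_k\|$.*

*(b) There is a constant $\delta_0>0$, depending only on $\rho$ and $\sigma$, such that if $\|g_k+d\|\le\delta_0\|g_k\|$, then the unit step along $d$ satisfies (2.1) and*

$$f(x_k+d)\le C(\|g_k+d\|^2+\eta_k^2f_k).$$

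*Proof.* The estimates in (a) follow from Taylor's formula. On the boundary of the ball $f\ge28.8f_k$, so convexity gives the inclusion.

For (b), put $\delta=\|g_k+d\|/\|g_k\|$. Then $\|x_k+d\|\le C(\delta+\eta)\|g_k\|$, which gives the stated bound. After division by $\|g_k\|^2$, the numbers $f(x_k+d)-f_k$, $g_k^Td$ and $g(x_k+d)^Td$ are within $C(\delta+\eta)$ of $-1/2$, $-1$ and $0$ respectively. Since $\rho<1/2$ and $\sigma>0$, (2.1) follows. □

Two difficulties arise for a general function. When the BFGS point is already very accurate, non-quadratic terms can decide the comparison. A winner chosen in this way can be arbitrarily close to singular, and then $\psi(B_k)$ can be arbitrarily large. We therefore use

$$\Psi(B)=2\Big[\psi\Big(\frac{I+B}2\Big)-n\Big]=\sum_{i=1}^nh(\lambda_i(B)),\qquad h(\lambda)=\lambda-1-2\ln\frac{1+\lambda}2 ,$$

where the $\lambda_i(B)$ are the eigenvalues of $B$. Like the Frobenius norm used by Griewank and Toint [7], this measure stays finite at singular matrices.

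The function $h$ is convex on $[0,\infty)$, with minimum $h(1)=0$, and it satisfies $h(0)<1$ and $|h'|\le1$. On positive semidefinite matrices, $\Psi$ is convex and is Lipschitz continuous with constant one in the trace norm.

Put $w_k=g_k+d_k=(I-B_k)d_k$ and

$$D_k=\frac{w_k^TB_k(I+B_k)^{-1}w_k}{\gamma_k},\qquad E_k=\frac{w_k^T(I+B_k)^{-1}w_k}{\|d_k\|^2},\qquad \Delta_k=D_k+\phi_k^+E_k .$$

Let $d^{(i)}$ be the coordinates of $d_k$ in an orthonormal eigenbasis of $B_k$. Let $\langle\cdot\rangle_0$ and $\langle\cdot\rangle_1$ denote averages over the eigenvalues, with weights proportional to $\lambda_i(d^{(i)})^2$ and $(d^{(i)})^2$ respectively. Then $D_k$ and $E_k$ are these two averages of

$$\frac{(\lambda-1)^2}{1+\lambda}=\lambda-3+\frac4{1+\lambda}. \tag{5.2}$$

Also $\mu_k=\langle\lambda\rangle_0$. By (5.2) and the Cauchy–Schwarz inequality,

$$\mu_k\le3+D_k,\qquad(\mu_k-1)^2\le(1+\mu_k)D_k. \tag{5.3}$$

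**Lemma 5.2.** *If $k$ is local, then $\Psi(B_{k+1}(\phi_k^+))\le\Psi(B_k)-c\Delta_k+C\eta_k$.*

*Proof.* Let $e=s/\|s\|$ and $\Pi=I-ee^T$. The BFGS and DFP updates of $B$ for the pair $(s,s)$ are

$$B^0=B-gg^T/\gamma+ee^T,\qquad B^1=\Pi B\Pi+ee^T .$$

Both have $e$ as an eigenvector with eigenvalue one. Hence, for $i=0,1$,

$$\mathrm{tr}(B^i)=\mathrm{tr}(B)+1-\langle\lambda\rangle_i,\qquad \det(I+B^i)=J_i\det(I+B),\qquad J_i=\Big\langle\frac2{1+\lambda}\Big\rangle_i .$$

Write $X_0=D$ and $X_1=E$. By (5.2),

$$\Psi(B)-\Psi(B^i)=X_i-2(J_i-1-\ln J_i).$$

The Cauchy–Schwarz inequality gives

$$(J_i-1)^2=\Big\langle\frac{1-\lambda}{1+\lambda}\Big\rangle_i^2\le \frac{X_iJ_i}{2}.$$

For $0<J\le2$ we have $J-1-\ln J\le2(J-1)^2/(3J)$. Indeed, the right side minus the left side vanishes at $J=1$ and has derivative $(J-1)(2-J)/(3J^2)$. It follows that $\Psi(B)-\Psi(B^i)\ge X_i/3$.

Let $\phi=\phi_k^+$. By (2.3),

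$$B_{k+1}(\phi)-[(1-\phi)B^0+\phi B^1]=\Big(\frac{yy^T}{s^Ty}-ee^T\Big)+\frac\phi\gamma\big(\hat g\hat g^T-\Pi gg^T\Pi\big).$$

Since $\|y-s\|\le\eta\|s\|$, we have $\|\hat g-\Pi g\|\le C\eta\|g\|$. The trace norm of the right side is therefore at most $C\eta(1+\mu)\le C\eta(4+D)$. The convexity and Lipschitz continuity of $\Psi$ give

$$\Psi(B_{k+1}(\phi))\le\Psi(B)-\tfrac13[(1-\bar\phi)D+\phi E]+C\eta(4+D).$$

For small $\eta_0$, the term $C\eta D$ is absorbed. □

Because $B_k^{-1}$ may be very large, a small $\Delta_k$ does not by itself make $d_k$ close to the Newton step. Two consecutive iterations suffice.

**Lemma 5.3.** *If $k$ is local, then*

$$r_k\le C(\Delta_k+\Delta_{k+1}+\eta_k). \tag{5.4}$$

*If $\Delta_k+\Delta_{k+1}+\eta_k$ is below a sufficiently small constant $c_0$, then $\alpha_k=1$ and $\|w_k\|^2/\|d_k\|^2\le C(\Delta_k+\eta_k)$.*

*Proof.* Since $r_k\le1$, we may assume that the sum is below $c_0\le1/8$. By (5.3), $\mu_k$ and $\mu_{k+1}$ lie in $[1/2,2]$. Hence $\gamma_{k+1}\le Cr\gamma$. Put $\delta=\|w\|/\|d\|$ and $q=\gamma/\|d\|^2$. Then

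$$q\le\mu\le2,\qquad |q-1|=\frac{|w^Td|}{\|d\|^2}\le\delta,\qquad\delta^2=qD+E .$$

We claim that

$$\delta^2\le C\big(\Delta_k+\eta+\sqrt{Dr}\big). \tag{5.5}$$

Suppose first that $t_k<1/2$. Then $\phi_k\hat\gamma>\gamma$, so (2.5) gives $\gamma_{k+1}\ge t_k\hat\gamma>\gamma/(2\phi_k)$. Thus $\phi_k\ge c$ and $E\le C\Delta_k$, which proves (5.5).

Suppose next that $t_k\ge1/2$. Then $\hat\gamma\le2\gamma_{k+1}\le Cr\gamma$. Put

$$Q=\tau\alpha=q\,\frac{\|s\|^2}{s^Ty}.$$

We have $|Q-1|\le\delta+C\eta$ and $\gamma/Q\le(1+\eta)\|d\|^2$. Moreover,

$$w=\Big(1-\frac1Q\Big)g+\frac{\hat g}Q+\Big(d-\frac y\alpha\Big),\qquad\Big\|d-\frac y\alpha\Big\|\le\eta\|d\| .$$

The vector $v=(I+B)^{-1}w$ satisfies $\|v\|\le\|d\|$ and $v^TBv\le\gamma D$. Applying the Cauchy–Schwarz inequality with the weights $B$ and $B^{-1}$, we obtain

$$E\|d\|^2=v^Tw\le\frac{\sqrt{\gamma D}}{Q}\Big(|Q-1|\sqrt\gamma+\sqrt{\hat\gamma}\Big)+\eta\|d\|^2 .$$

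Hence $\delta^2\le2D+C\sqrt D(\delta+\eta+\sqrt r)+\eta$, and (5.5) follows again.

For small $c_0$, (5.5) makes $\delta$ small enough for Lemma 5.1(b) to apply. So $\alpha_k=1$ and

$$r\le C(\delta^2+\eta^2)\le C\big(\Delta_k+\eta+\sqrt{\Delta_kr}\big).$$

This gives $r\le C(\Delta_k+\eta)$, and (5.5) then gives the bound on $\delta^2$. □

We now extend the second assertion of Theorem 3.1 to general functions and to the measure $\Psi$. Let

$$\zeta_k=\|\hat x_k+z_k\|/\|x_{k+1}\|$$

be the error reduction offered by the BFGS unit step at iteration $k+1$.

**Lemma 5.4.** *If $k$ is local and $\phi_k<0$, then $\zeta_k>0$ and*

$$\Psi(B_{k+1})\le\Psi(B_{k+1}(0))+\min\{1,\ C\eta_k/\zeta_k\}. \tag{5.6}$$

*Proof.* Here $t=t_k>1$. Put $v=\hat g/\sqrt{\hat\gamma}$, so that $\|v\|^2=a$. The matrix $B'=B_{k+1}(0)-vv^T$ is positive semidefinite, and $B_{k+1}=B'+vv^T/t$. With $a'=v^T(I+B')^{-1}v\le a$, we have

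$$\Psi(B_{k+1})-\Psi(B_{k+1}(0))=\frac at-a+2\ln\frac{1+a'}{1+a'/t}\le h(a/t)-h(a), \tag{5.7}$$

because the quotient increases with $a'$. By convexity of $h$, the right side is at most $h(0)<1$.

By (2.2) and (2.5),

$$f(\hat x+tz)\le f(\hat x+z). \tag{5.8}$$

Since $z\neq0$, the point $\hat x+z$ is not the minimizer, so $\zeta>0$. Put $\xi=\eta/\zeta$. It remains to prove the bound $C\xi$, and we may assume that $\xi$ is below a small constant.

By (5.8) and convexity, $f\le f(\hat x)$ on the segment from $\hat x$ to $\hat x+tz$. Also

$$\|\hat x\|\le\|x_k\|+\frac{\|g_k\|}{1-\eta}\le2.3\|x_k\|,$$

so $f(\hat x)\le7f_k$. Thus the segment lies in the ball of Lemma 5.1(a).

Next,

$$\hat x=x_{k+1}-(1-\tau)s,\qquad \hat g=g_{k+1}-(1-\tau)y,\qquad 1-\tau=g_{k+1}^Ts/s^Ty .$$

Therefore $|1-\tau|\,\|s\|\le C\|x_{k+1}\|$, and

$$\|\hat x\|\le C\|x_{k+1}\|,\qquad\|\hat x-\hat g\|+\|g(\hat x)-\hat g\|\le C\eta\|x_{k+1}\|. \tag{5.9}$$

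Since $f(\hat x+z)\le f(\hat x)$, it follows that $\zeta\le C$, and so $\eta\le C\xi$.

On the segment, $g(\hat x+uz)^Tz\ge g(\hat x)^Tz+(1-\eta)u\|z\|^2$. Integrating over $1\le u\le t$ and using (5.8) and (5.9), we get

$$(1-\eta)\frac{t+1}2\|z\|^2\le\hat\gamma+C\eta\|x_{k+1}\|\,\|z\|. \tag{5.10}$$

From $\hat\gamma\le\|\hat g\|\,\|z\|$ we obtain $\|\hat g\|\le a\|z\|$ and $\hat\gamma\le a\|z\|^2$. By (5.9),

$$\zeta\|x_{k+1}\|\le(1+a)\|z\|+C\eta\|x_{k+1}\| .$$

As $\xi$ is small, this gives $\eta\|x_{k+1}\|\le2\xi(1+a)\|z\|$. Inequality (5.10) now becomes

$$1<\sqrt t\le\frac{t+1}2\le a+C\xi(1+a).$$

Hence $a\ge1/2$, and $t\le(1+C_1\xi)a^2$ for a constant $C_1$.

Let $t'=\max\{1,t/(1+C_1\xi)\}$. Then $h(a/t')\le h(a)$. This is clear if $t'=1$. Otherwise $a>1$ and $a/t'\in[1/a,a]$, and the claim follows from convexity and

$$h(a)-h(1/a)=a-1/a-2\ln a\ge0 .$$

Finally, $a/t\le a/t'\le(1+C_1\xi)a/t$. If $a/t\ge1$, then $h(a/t)\le h(a/t')$. If $a/t<1$, then $|h'|\le1$ gives $h(a/t)\le h(a/t')+C_1\xi$. In both cases (5.7) is at most $C_1\xi$. □

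Call a local index $j$ *exceptional* if $\phi_j<0$ and $\zeta_j^2<\eta_j$. For such an index, the winner at iteration $j+1$ has unit-step value at most $C\eta_jf_{j+1}$. By Lemma 5.1 its unit step is accepted, and so

$$r_{j+1}\le C\eta_j\qquad\text{for exceptional } j. \tag{5.11}$$

At any other local index with $\phi_j<0$, the last term in (5.6) is at most $C\sqrt{\eta_j}$.

Fix a local index $K$, and let $N_k$ be the number of exceptional indices in $[K,k]$. Summing Lemmas 5.2 and 5.4, and using $\Psi\ge0$ and (5.4), we obtain

$$\sum_{j=K}^kr_j\le C_2\Big(\Psi(B_K)+\sum_{j=K}^k\sqrt{\eta_j}+N_k\Big), \tag{5.12}$$

where $C_2$ depends only on $\rho$, $\sigma$ and $\bar\phi$. An exceptional index thus does a bounded amount of harm in (5.12), while by (5.11) it brings an increasingly large reduction of $f$.

**Theorem 5.5.** *Let Assumption 5.1 hold, and let $\{x_k\}$ be generated by Algorithm 2.1 from any $x_1$ and any symmetric positive definite $B_1$.*

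*(i) For every $\beta\ge0$, the convergence is R-superlinear: $\|x_k-x^*\|^{1/k}\to0$.*

*(ii) If $\beta>0$ and Assumption 5.2 holds, then $\alpha_k=1$ for all large $k$, and*

$$\sum_k\frac{\|[B_k-G(x^*)]s_k\|^2}{\|s_k\|^2}<\infty,\qquad\sum_k\frac{\|x_{k+1}-x^*\|^2}{\|x_k-x^*\|^2}<\infty .$$

*In particular, the convergence is Q-superlinear.*

*Proof.* (i) Fix $\varepsilon\in(0,1)$. For every $j$ we have $\ln r_j\le\ln\varepsilon+r_j/\varepsilon$. By (5.11), we can choose $K$ so large that $\ln r_{j+1}\le\ln\varepsilon-C_2/\varepsilon$ for all exceptional $j\ge K$. Then

$$\ln\frac{f_{k+1}}{f_K}\le(k-K+1)\ln\varepsilon+\frac1\varepsilon\sum_{j=K}^kr_j-\frac{C_2}\varepsilon(N_k-1).$$

When (5.12) is substituted, the terms in $N_k$ cancel. Since $\eta_j\to0$, the right side is at most $k\ln\varepsilon+o(k)$. Hence $\limsup f_k^{1/k}\le\varepsilon$, and $\varepsilon$ is arbitrary.

(ii) In this part, $c'$, $c''$ and $C'$ may also depend on $f$ and $\beta$. Assumption 5.2 gives $\eta_k\le C'\sqrt{f_k}$ for large $k$, so $\sum\sqrt{\eta_k}<\infty$ by (i).

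If $k$ is large and $\phi_k<0$, the margin in (2.2) gives

$$f(\hat x_k+z_k)\ge c'\sqrt{f_k}\,f_{k+1},$$

and therefore $\zeta_k^2\ge c''\eta_k$. The last terms in (5.6) are then summable. Lemmas 5.2 and 5.4 give $\sum\Delta_k<\infty$. All the assertions follow from Lemma 5.3, since $\|w_k\|/\|d_k\|=\|(B_k-I)s_k\|/\|s_k\|$. □

The same estimates give an explicit rate that is uniform over all choices of the parameters in step 3.

**Theorem 5.6.** *There are positive constants $c_*$ and $C_*$, depending only on $\rho$, $\sigma$ and $\bar\phi$, with the following property. Let Assumption 5.1 hold and use the variables (5.1). Suppose that $\|G(x)-I\|\le L\|x\|$ for $\|x\|\le8\sqrt{f_1}$, and that $L\sqrt{f_1}\le c_*$. Then, for every $\beta\ge0$ and $k\ge1$,*

$$f_{k+1}\le\Big(\frac{C_*[\Psi(B_1)+\ln(k+1)]}k\Big)^kf_1. \tag{5.13}$$

*If $f$ is quadratic, then for every $x_1$ we have $\sum_kr_k\le C_*\Psi(B_1)$, and the term $\ln(k+1)$ can be omitted.*

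*Proof.* For small $c_*$ every index is local, and we take $K=1$. Put $S_k=\sum_{j\le k}r_j$. The inequality of arithmetic and geometric means gives $f_{k+1}/f_1\le(S_k/k)^k$. For a quadratic, $\eta_j=0$ and $N_k=0$, so (5.12) proves the last assertion.

In general, $\sqrt{\eta_j}\le\sqrt{8c_*}\,(f_j/f_1)^{1/4}$. The numbers $(f_j/f_1)^{1/4}$ are at most one, and they are at least halved unless $r_j>1/16$. Their sum over $j\le k$ is therefore at most $2+32S_k$. For small $c_*$, (5.12) gives

$$S_k\le C(1+\Psi(B_1)+N_k).$$

Let $\Lambda_j=\ln(f_1/f_j)$, a nondecreasing sequence. For exceptional $j$ and small $c_*$, (5.11) gives $\Lambda_{j+2}\ge\frac32\Lambda_j+1$. We can select at least $(N_k-1)/2$ exceptional indices below $k$, no two of them consecutive. Hence

$$\Lambda_{k+1}\ge(3/2)^{(N_k-1)/2}-1 .$$

If $\Lambda_{k+1}\ge k\ln k$, then (5.13) already holds for $C_*\ge2$. Otherwise $N_k\le C\ln(k+1)$, and (5.13) follows from the bound on $S_k$. □

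The bound (5.13) has the form known for BFGS from [14] and [8], apart from the term $\ln(k+1)$, but it covers all the negative parameters. The bounds in [8] are global, whereas (5.13) is local unless $f$ is quadratic. On the other hand, [8] measures the initial matrix by $\psi(B_1)-n$, which is at least $\Psi(B_1)$ by convexity. If the initial matrix in the original variables is $mI$, then $\psi(B_1)-n$ can be of order $n\ln(M/m)$, while $\Psi(B_1)\le n$.

Finally, we show that part (ii) of Theorem 5.5 is false for $\beta=0$. As in [10], the objective is a quadratic with local corrections.

**Proposition 5.7.** *Let $n=p=2$, $\beta=0$, $0<\varepsilon<1-2\rho$ and $\phi_{k2}=\frac\varepsilon{1+\varepsilon}\phi_{k0}$. There are $x_1$, $B_1$ and $f\in C^\infty(R^2)$ satisfying Assumptions 5.1 and 5.2 for which Algorithm 2.1 gives*

$$\lim_{j\to\infty}\frac{\|x_{2j}-x^*\|}{\|x_{2j-1}-x^*\|}=\varepsilon .$$

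*Proof.* The second processor uses $t=\vartheta=1+\varepsilon$. We construct $f$ in stages, moving the minimizer slightly at each stage. Fix a small $\varrho>0$ and a smooth function $\chi$ that equals one for $\|x\|\le1/2$ and zero for $\|x\|\ge1$.

At the start of stage $j$, the run has reached $x_k$ with $k=2j-1$. The current objective $F_j$ equals $\frac12\|x-\bar x\|^2$ plus a constant for $\|x-\bar x\|\le4\kappa$. Here $\bar x=x_k-\kappa e$, and the unit vector $e$ is still free to vary on an arc. The matrix $H=B_{k1}^{-1}$ depends continuously on $e$. We maintain the following properties.

(a) The eigenvalues $\lambda<\Lambda$ of $H$ satisfy $|\lambda-1|\le\varrho/j$ and $|\Lambda-\vartheta|\le5\varrho/j$.

(b) Some point $e^0$ of the arc is an eigenvector of its matrix $H$ for $\Lambda$, and is a limit of points $e$ that are not eigenvectors of their matrices.

(c) For $e$ near $e^0$, we have $I_k=\{1\}$ and $\alpha_k=1$. All iterates and unit-step points up to and including iteration $k$ are at distance at least $\varepsilon\kappa/2$ from $\bar x$.

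For $j=1$, take $x_1=0$, $\kappa=1$, $F_1=\frac12\|x+e\|^2$, $B_1^{-1}=\mathrm{diag}(\vartheta,1)$ and $e^0=(1,0)^T$.

Let $e\to e^0$ through points that are not eigenvectors. In the limits below, $\lambda$ and $\Lambda$ are taken at $e^0$. We have $x_{k+1}-\bar x\to\kappa(1-\Lambda)e^0$ and $y_k=s_k$. Thus $\hat g_k$ is the component of $\kappa e$ orthogonal to $s_k$. Its length $\kappa'$ is positive and tends to zero. Moreover, $z_k=-\lambda'\hat g_k$ with $\lambda'\to\lambda$. The two unit-step points at iteration $k+1$ are

$$X(t)=\bar x+(1-t\lambda')\hat g_k,\qquad t=1,\vartheta .$$

For a unit vector $e'$ within an angle $\pi/4$ of $\hat g_k$, put $\bar x'=X(\vartheta)-\kappa'e'$ and

$$F_{j+1}(x)=F_j(x)-\chi\Big(\frac{4(x-\bar x)}{\varepsilon\kappa}\Big)(\bar x'-\bar x)^T(x-\bar x).$$

By (c), this correction does not change the run up to $x_{k+1}$. It tends to zero with all its derivatives, since $\|\bar x'-\bar x\|=O(\kappa')$. For small $\kappa'$, the function $F_{j+1}$ equals $\frac12\|x-\bar x'\|^2$ plus a constant on the ball of radius $4\kappa'$ about $\bar x'$, and both points $X(t)$ satisfy (2.1). The vector

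$$X(1)-\bar x'=\kappa'e'+\varepsilon\lambda'\hat g_k$$

is longer than $X(\vartheta)-\bar x'=\kappa'e'$. Hence the second processor wins, and $x_{k+2}=X(\vartheta)$. The stored matrix $B_{k+1}^{-1}$ has eigenvalue $1$ along $s_k$ and eigenvalue $\vartheta\lambda'$ along $\hat g_k$.

Now $s_{k+1}\to\kappa(\Lambda-1)e^0$, which is parallel to the limit of $s_k$. Also $y_{k+1}-s_{k+1}=\bar x-\bar x'\to0$. Therefore $B_{k+2}(0)-B_{k+1}\to0$, uniformly in $e'$. This gives (a) for stage $j+1$.

It also shows that the continuous function $\det[e',B_{k+2}(0)^{-1}e']$ has opposite signs at the two ends of the arc of vectors $e'$, and that all its zeros approach $\hat g_k/\kappa'$. A boundary point of its zero set gives (b).

Near that point, $g_{k+2}=\kappa'e'$ is asymptotically orthogonal to $s_{k+1}$. By Lemma 2.1, the unit-step points at iteration $k+2$ are

$$\bar x'+(1-t\vartheta\lambda)\kappa'e'+o(\kappa'),\qquad t=1,\vartheta .$$

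For small $\varrho$, the first is strictly lower than the second, and it satisfies (2.1) because $\vartheta<2(1-\rho)$. Both are at distance at least $\varepsilon\kappa'/2$ from $\bar x'$, as are the earlier points. This gives (c).

Fix $e$ so close to $e^0$ that all these statements hold and $\kappa'\le\kappa/(j+1)$. Require also that, for every $e'$, the derivatives of the correction up to order $j+1$ have norm at most $2^{-j-1}$. Then $F_j$ converges with all derivatives to a function $f$ with $\|G(x)-I\|\le1/2$, and the constructed sequence is a run of the algorithm on $f$. The centres $\bar x$ converge to the minimizer $x^*$, and $\|\bar x-x^*\|=o(\kappa)$ as $j\to\infty$. Since $x_k-\bar x=\kappa e$ and $x_{k+1}-\bar x=\kappa(I-H)e$, properties (a) and (b) give the stated limit, provided that each $e$ is taken close enough to $e^0$. □

## 6. Conclusions

The comparison made in a multi-directional algorithm carries information about the Hessian. On a strictly convex quadratic, the lowest unit-step point identifies the Broyden update nearest to the Hessian in the log-determinant measure. For uniformly convex functions with bounded Hessians, a positive definite update with negative parameter can be stored whenever its unit-step value is no higher than that of BFGS, however close it is to singular. The algorithm then converges R-superlinearly. With a third-order margin and a Hessian that is Lipschitz continuous at the minimizer, it converges Q-superlinearly. No angle test is needed, and no lower bound on the parameter beyond positive definiteness. In particular, the unmodified SR1 update may compete whenever $y_k^TB_k^{-1}y_k<s_k^Ty_k$, since its parameter then lies in $(\phi_{k0},0)$.

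Two cases are not covered. One is that of parameters $\phi\ge1$, which includes the DFP update and the remaining positive definite SR1 updates. The other is a selection that ignores (2.2) and stores a member that overtakes BFGS only during the line searches.
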